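# EXACT CONDITIONS FOR STRONG UNIFORM CONVERGENCE OF NEAREST NEIGHBOR REGRESSION ESTIMATORS IN GENERAL NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $X$ has compact support $B\subset\mathbb R^d$ and that $R(x)=E(Y|X=x)$ is continuous on $B$. Let $T_n$ be a $k$-nearest neighbor estimator with nonincreasing weights of order at most $1/k$, where $k\to\infty$ and $k/n\to0$. For $d\ge3$ we show that $T_n\to R$ uniformly on $B$, almost surely, for every norm, every density of finite entropy and every noise of bounded conditional variance, if and only if $\liminf k/(n\log\log n)^{1/2}>0$. More generally, the exact threshold for $k$ is found when the noise has a bounded conditional moment of order $t>1$ and the density $f$ satisfies $E(\log^+f(X))^s<\infty$. The density assumption can be dropped precisely for the norms whose balls form a Vapnik–Chervonenkis class, and then $\liminf k/n^{1/t}>0$ suffices. For $t=1$, no estimator is consistent over the whole class, even when $X$ is uniform.

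## 1. Introduction.

We wish to recover $R(x)=E(Y|X=x)$, uniformly in $x$, from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $(X^x_{1n},Y^x_{1n}),\dots,(X^x_{nn},Y^x_{nn})$ be the sample listed by increasing $\|X_i-x\|$, with ties broken by index. The *nearest neighbor estimator* (see Stone (1977)) and its simplified form, due to Devroye (1978), are

$$T_n(x)=\sum_{i=1}^n c_{in}Y^x_{in},\qquad \hat T_n(x)=T_n(X^x_{1n}). \tag{1.1}$$

We use the following class of weights, which includes the uniform, triangular and quadratic ones.

**Condition 1**

(i) $c_{1n}\ge\dots\ge c_{nn}\ge0$ and $\sum_i c_{in}=1$.

(ii) $c_{in}=0$ for $i>k$, where the integers $k=k(n)\le n$ satisfy $k\to\infty$ and $k/n\to0$.

(iii) $c_{1n}\le K/k$ for a constant $K$.

Devroye (1978) proved strong uniform consistency. Cheng (1981, Theorem 1) obtained it for the Euclidean norm under bounded conditional variance, provided that $k/(n^{1/2}\log n)\to\infty$, and asked whether a bounded first moment would do. Mukerjee (1993) treated errors of infinite variance. Later uniform results include those of Kpotufe (2011), Biau and Devroye (2015), Jiang (2019), Portier (2021) and Bettinger, Portier and Saumard (2026). The usual argument counts the possible sets of neighbors, and requires the balls to form a Vapnik–Chervonenkis (VC) class. Kudraszow and Vieu (2013) work instead under conditions on metric entropy and small ball probabilities.

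For consistency in integrated mean square, every norm on $\mathbb R^d$ works (see Györfi, Pestov, Walk and Weiss (2026)). The counting argument, however, does not extend to every norm: Naszódi and Taschuk (2010) showed that the translates of a convex body in $\mathbb R^3$ need not form a VC class.

In this note we determine what becomes of Cheng's theorem in a general norm, keeping compact support and continuous $R$. Without a restriction on the law of $X$, it fails for every choice of $k$ in some nearly Euclidean norms on $\mathbb R^3$. If $X$ has a density of finite entropy, it holds in every norm, and for $d\ge3$ the exact requirement is $\liminf k/(n\log\log n)^{1/2}>0$. We find the corresponding threshold for every noise moment $t>1$ and every logarithmic moment of the density. We also characterize the norms, and the compact metric spaces, in which the law of $X$ may be arbitrary, and we answer Cheng's first-moment question in the negative for all estimators.

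## 2. Results.

Let $B$ be the support of $X$ and put $\|g\|_B=\sup_{x\in B}|g(x)|$. We write $|v|$ for the Euclidean norm, $\#A$ for the cardinality of $A$, and "w.p.1" for "with probability 1". The value of the positive constant $c$ may change from line to line.

**Assumption 1**

(i) $B$ is compact and $R$ is continuous on $B$.

(ii) The noise is in $L_t$, that is, $E(|Y-R(X)|^t\mid X)$ is bounded w.p.1 by a constant.

**Assumption 2**

$X$ has a density $f$ with $E(1+\log^+f(X))^s<\infty$.

For $s=0$, Assumption 2 asks only for a density. For $s=1$ and compact $B$, it says that the entropy $-\int f\log f$ is finite. For $t>1$, $s\ge0$ and $n\ge16$ define

$$\kappa_n=\begin{cases} n^{1/t}, & s>t-1,\\ n^{1/t}(\log\log n)^{1-1/t}, & s=t-1,\\ n^{1/(1+s)}, & s<t-1.\end{cases} \tag{2.1}$$

For $d\ge3$, Lemma 5 constructs a norm $\|\cdot\|_*$ that does not depend on $t$, $s$ or the weights. It can be taken arbitrarily close to the Euclidean norm, with any prescribed finite number of continuous derivatives away from the origin. Our main result follows.

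**THEOREM 1.** *Let $d\ge3$, $t>1$ and $s\ge0$, and let Condition 1 hold. The following are equivalent.*

(a) $\liminf k(n)/\kappa_n>0$.

(b) *For every norm and every distribution satisfying Assumptions 1 and 2, $\|T_n-R\|_B\to0$ w.p.1.*

(c) *For the norm $\|\cdot\|_*$ and every distribution satisfying Assumptions 1 and 2, $\|T_n-R\|_B\to0$ in probability.*

*The implication* (a) $\Rightarrow$ (b) *also holds for $d=1,2$.*

Taking $t=2$ and $s=1$ gives

**COROLLARY 1.** *Let $d\ge3$ and let Condition 1 hold. Then $\|T_n-R\|_B\to0$ w.p.1, for every norm and every distribution that satisfies Assumption 1 with $t=2$ and has a design density of finite entropy, if and only if*

$$\liminf k(n)/(n\log\log n)^{1/2}>0 .$$

Thus finite entropy secures Cheng's whole range of $k$ in every norm. No logarithmic moment of order $s<1$ does so, since $k$ must then be at least of order $n^{1/(1+s)}$. For $s=0$, statement (a) contradicts $k/n\to0$, so no weights satisfying Condition 1 work for all densities. When $s<t-1$, our counterexamples even have bounded $Y$. By comparison, the bound of Portier (2021, Theorem 2), which also gives a rate, concerns bounded responses and densities bounded above and below, and is derived from the VC property of balls.

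We next ask when Assumption 2 can be dropped. Definition (1.1) makes sense in any metric space. A class of sets *shatters* a finite set $F$ if every subset of $F$ is the intersection of $F$ with a member of the class. We say that *small balls form a VC class* if, for some $r_0>0$ and some integer $v$, the closed balls of radius at most $r_0$ shatter no set of more than $v$ points. For a norm, scaling shows that the restriction on the radius is immaterial.

**THEOREM 2.** *Let $X$ take values in a compact metric space, or in $\mathbb R^d$ with a norm, and let Condition 1 hold.*

(a) *If small balls form a VC class, Assumption 1 holds with $t>1$, and $\liminf k/n^{1/t}>0$, then $\|T_n-R\|_B\to0$ w.p.1.*

(b) *If small balls do not form a VC class, there is a distribution with compact $B$, $|Y|=1$ and $R\equiv0$ for which $\limsup P(\|T_n-R\|_B=1)=1$.*

The simplified estimator needs no geometric hypothesis.

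**COROLLARY 2.** *In any of the spaces of Theorem 2, let Condition 1 hold, let Assumption 1 hold with $t>1$, and let $\liminf k/n^{1/t}>0$. Then $\|\hat T_n-R\|_B\to0$ w.p.1.*

Euclidean balls form a VC class. Hence, with our tie convention, Theorem 2(a) and Corollary 2 contain Theorem 1 and Corollary 1 of Cheng (1981), and remove the factor $\log n$. By Lemma 4, the order $n^{1/t}$ cannot be lowered in any norm. The Euclidean problem with $t<2$ goes back to Mukerjee (1993); the main point of Theorem 2 is the dichotomy. It shows, in particular, that $\hat T_n$ can be uniformly consistent when $T_n$ is not. The balls of a norm in the plane shatter at most three points (Naszódi and Taschuk (2010, Theorem 3)), so the equivalence in Theorem 1 does require $d\ge3$.

Finally, $t>1$ cannot be replaced by $t=1$, whatever estimator is used.

**THEOREM 3.** *Let $X$ be uniform on $[-1,1]^d$. No sequence of estimators converges in probability to $R(0)$ for all distributions with this marginal that satisfy Assumption 1 with $t=1$.*

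## 3. Proofs.

Put $\xi=Y-R(X)$ and $\xi_i=Y_i-R(X_i)$. Given the whole sequence $X_1,X_2,\dots$, the $\xi_i$ are independent with mean zero.

For $x\in B$ and $m\le n$, call the set of indices of $X^x_{1n},\dots,X^x_{mn}$ a *neighbor set*. Its *center* is $x$, and its *radius* is the distance from $x$ to $X^x_{mn}$. Let $\mathcal A_N$ consist of the neighbor sets for all sample sizes $n\le N$. The events $\{A\in\mathcal A_N\}$ are measurable, being projections of $\sigma$-compact sets, and the same is true for the subfamilies used below.

Summation by parts and Condition 1 give

$$|T_n(x)-R(x)|\le\max_{i\le k}|R(X^x_{in})-R(x)|+\frac Kk\max_A\Big|\sum_{i\in A}\xi_i\Big|, \tag{3.1}$$

where $A$ runs over the neighbor sets for sample size $n$ with center $x$ and $\#A\le k$. The first term is handled as in Devroye (1978).

**LEMMA 1.** *Under Condition 1 and Assumption 1(i), w.p.1 the distance from $x$ to $X^x_{kn}$ and the first term on the right of (3.1) both tend to zero uniformly on $B$.*

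PROOF. Cover $B$ by finitely many balls of radius $\epsilon$ centered in $B$. Each has positive probability, so w.p.1 each contains at least $k$ sample points for all large $n$. The distance in question is then at most $2\epsilon$ for every $x\in B$. The second assertion follows from the uniform continuity of $R$. □

The next lemma replaces the polynomial count of neighbor sets used by Devroye and Cheng. It allows many more sets on rare parts of the sample, and compensates by truncating the noise there at a lower level. In Lemmas 2 and 3, $N$ runs through $16,32,64,\dots$ and $u$ through $1,2,4,\dots$.

**LEMMA 2.** *Let the noise be in $L_t$, $t>1$. Let $h\ge1$ be measurable with $Eh(X)^s<\infty$, $s>0$, and put $I_u=\{i\le N:h(X_i)\le u\}$. Let $\mathcal F_N$ be a family of subsets of $\{1,\dots,N\}$ determined measurably by $X_1,\dots,X_N$. Suppose there is a constant $C$ such that, w.p.1, for all large $N$ and all $u$,*

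$$\#\{A\cap I_u:A\in\mathcal F_N\}\le(Ne^u)^C. \tag{3.2}$$

*Then*

$$\max_{A\in\mathcal F_N}\frac{|\sum_{i\in A}\xi_i|}{\#A+\kappa_N}\to0\quad w.p.1.$$

PROOF. We may assume $E(|\xi|^t|X)\le1$. Put $h_i=h(X_i)$ and

$$\rho=s/(t-1),\qquad\theta=(t-1)/2,\qquad\tau_N=(N/\kappa_N)^{1/(t-1)}.$$

By (2.1), $\tau_N$ equals $\kappa_N$, $\kappa_N/\log\log N$ or $\kappa_N^\rho$ according as $\rho>1$, $\rho=1$ or $\rho<1$. In all cases $\tau_N\le\kappa_N$ and $N\le\kappa_N^{1+s}$. Both $\kappa_N$ and $\tau_N$ grow geometrically along the powers of 2.

Fix $\epsilon\in(0,1)$ and choose $M\ge e$ with $M^{-\theta}\le\epsilon$. Let

$$\xi_i'=\xi_i1[|\xi_i|\le M],\qquad Z_i=\xi_i'-E(\xi_i'|X_i),\qquad W_i=|\xi_i|1[|\xi_i|>M].$$

Since $|E(\xi'_i|X_i)|\le E(W_i|X_i)\le M^{1-t}\le\epsilon$,

$$\Big|\sum_A\xi_i\Big|\le\Big|\sum_AZ_i\Big|+\sum_AW_i+\epsilon\,\#A. \tag{3.3}$$

Let $\gamma\in(0,1)$ be a small constant, to be chosen below.

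*Step 1: exceptional observations.* Summing geometric series, we have

$$\sum_N\frac N{\kappa_N}P(h_1>\gamma\kappa_N)\le E\sum_{N:\,\gamma\kappa_N<h_1}\kappa_N^s\le c\gamma^{-s}Eh_1^s<\infty$$

and

$$\sum_N\frac N{\kappa_N}E\big(|\xi_1|1[|\xi_1|h_1^\rho>\gamma\tau_N]\big)=E\Big(|\xi_1|\sum_{N:\,\gamma\tau_N<|\xi_1|h_1^\rho}\tau_N^{t-1}\Big)\le c\gamma^{1-t}E(|\xi_1|^th_1^s)<\infty .$$

Nonnegative random variables with summable means tend to zero w.p.1. Hence, w.p.1,

$$\#\{i\le N:h_i>\gamma\kappa_N\}=o(\kappa_N),\qquad\sum_{i\le N}|\xi_i|1[|\xi_i|h_i^\rho>\gamma\tau_N]=o(\kappa_N). \tag{3.4}$$

In Steps 2 and 3, probabilities are conditional on a sequence $X_1,X_2,\dots$ for which (3.2) holds for all large $N$.

*Step 2: the bounded part.* Each $Z_i$ ranges over an interval of length $2M$. For a fixed set $A'$ of $m\ge1$ indices, the inequality of Hoeffding (1963) gives

$$P\Big(\Big|\sum_{A'}Z_i\Big|>\epsilon(m+\kappa_N)\Big)\le2\exp\Big(-\frac{\epsilon^2(m+\kappa_N)^2}{2M^2m}\Big)\le2\exp(-2\epsilon^2\kappa_N/M^2).$$

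Take $u\in[\gamma\kappa_N,2\gamma\kappa_N)$, and require $2C\gamma\le\epsilon^2/M^2$. By (3.2), the union of these events over the sets $A'=A\cap I_u$ has probability at most $2N^C\exp(-\epsilon^2\kappa_N/M^2)$, which is summable. By (3.4), the indices outside $I_u$ contribute $o(\kappa_N)$. Thus, w.p.1, for large $N$ and uniformly in $A\in\mathcal F_N$,

$$\Big|\sum_AZ_i\Big|\le\epsilon(\#A+\kappa_N)+o(\kappa_N). \tag{3.5}$$

*Step 3: the unbounded part.* Partition the indices into the sets $J_u=\{i\le N:u/2<h_i\le u\}$. Put

$$b_u=\gamma\tau_N(2/u)^\rho,\qquad\bar W_i=W_i1[W_i\le b_u]\quad(i\in J_u).$$

If $W_i\ne\bar W_i$, then $|\xi_i|h_i^\rho>\gamma\tau_N$. So $\sum_{i\le N}(W_i-\bar W_i)=o(\kappa_N)$ by (3.4).

Call $u$ *active* if $b_u>M$. For the other values of $u$, $\bar W_i=0$ on $J_u$. For active $u$ let $\lambda=\theta(\log b_u)/b_u$. The function $(\log w)/w$ decreases on $[e,\infty)$. Hence for $M<w\le b_u$ we have $\lambda w\le\theta\log w$, and

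$$e^{\lambda w}-1\le\lambda we^{\lambda w}\le\lambda w^{1+\theta}\le\lambda\epsilon w^t .$$

Therefore $Ee^{\lambda\bar W_i}\le e^{\lambda\epsilon}$ for $i\in J_u$. For a fixed $A'\subset J_u$, Markov's inequality gives

$$P\Big(\sum_{A'}\bar W_i>\epsilon\,\#A'+(C+1)(u+\log N)/\lambda\Big)\le(Ne^u)^{-C-1}.$$

There are at most $(Ne^u)^C$ sets $A\cap J_u$, and $\sum_{N,u}(Ne^u)^{-1}<\infty$. Apply the Borel–Cantelli lemma and add over $u$. Then, w.p.1, for large $N$ and uniformly in $A\in\mathcal F_N$,

$$\sum_AW_i\le\epsilon\,\#A+\frac{C+1}\theta\,\Gamma_N+o(\kappa_N),\qquad\Gamma_N=\sum_{u\text{ active}}(u+\log N)\frac{b_u}{\log b_u}. \tag{3.6}$$

*Step 4: the size of $\Gamma_N$.* In this step $c$ depends only on $t$ and $s$, and $N$ is large, depending on $\gamma$. The $b_u$ decrease geometrically from $b_1=2^\rho\gamma\tau_N$, and $\log N\le c\log b_1$. Separating the terms with $b_u\ge b_1^{1/2}$ from the others gives

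$$\log N\sum_{u\text{ active}}\frac{b_u}{\log b_u}\le c\log N\Big(\frac{b_1}{\log b_1}+b_1^{1/2}\Big)\le c\gamma\kappa_N .$$

It remains to bound the sum of $ub_u/\log b_u$ over active $u$. Here $ub_u=2^\rho\gamma\tau_Nu^{1-\rho}$ and $\log b_u>1$.

If $\rho>1$, the sum is at most $c\gamma\tau_N=c\gamma\kappa_N$.

If $\rho<1$, every active $u$ is at most $2(\gamma\tau_N)^{1/\rho}$. The sum is then at most $c(\gamma\tau_N)^{1/\rho}\le c\gamma\kappa_N$.

If $\rho=1$, there are at most $c\log N$ active values, and the numbers $\log b_u$ are spaced by $\log2$. Comparison with the harmonic series bounds the sum by $c\gamma\tau_N\log\log N=c\gamma\kappa_N$.

Thus $\Gamma_N\le c\gamma\kappa_N$ in every case. Choose $\gamma$ to meet the requirement of Step 2 and to make $(C+1)c\gamma/\theta\le\epsilon$. By (3.3), (3.5) and (3.6), w.p.1 the maximum in the lemma is eventually at most $3\epsilon$. □

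We verify (3.2) for an arbitrary norm by the standard device of bracketing.

**LEMMA 3.** *Let $X$ have a density $f$ and compact support. For every norm, the families $\mathcal A_N$ satisfy (3.2) with $h=1+\log^+f$ and $C=2d+4$.*

PROOF. Put $\delta=(Ne^u)^{-2}$ and take a $\delta$-net of $B$ with at most $c\delta^{-d}$ points. For $y$ in the net and integers $0\le j\le\operatorname{diam}(B)/\delta$, consider the shell

$$\{z:(j-1)\delta\le\|z-y\|\le(j+2)\delta\}.$$

There are at most $c\delta^{-d-1}$ shells, each of volume at most $c\delta$. Since $f\le e^u$ where $h\le u$, the probability that some shell contains $2d+3$ points $X_i$ with $i\in I_u$ is at most

$$c\delta^{-d-1}(cN\delta e^u)^{2d+3}\le c(Ne^u)^{-1}.$$

This is summable over $N$ and $u$. So w.p.1, for all large $N$ and all $u$, each shell contains at most $2d+2$ such points.

Let $A\in\mathcal A_N$ have sample size $n$, center $x$ and radius $r$. Choose $y$ in the net with $\|x-y\|\le\delta$, and let $j=\lfloor r/\delta\rfloor$. An index $i\le n$ belongs to $A$ if $\|X_i-y\|<(j-1)\delta$, and does not if $\|X_i-y\|>(j+2)\delta$. Hence $A\cap I_u$ is determined by $n$, $y$, $j$ and a subset of the at most $2d+2$ indices of $I_u$ in the shell. For large $N$ this leaves at most $cN\delta^{-d-1}\le(Ne^u)^{2d+4}$ possibilities. □

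The next three lemmas serve the necessity part of Theorem 1.

**LEMMA 4.** *Let Condition 1 hold with $\liminf k/n^{1/t}=0$, $t>1$, and let $X$ be uniform on $[-1,1]^d$. There is a symmetric $Y$, independent of $X$, with $E|Y|^t\le1$, such that in every norm $\limsup P(\max_{i\le n}|T_n(X_i)|\ge1)>0$.*

PROOF. Choose increasing $n_j$ such that the $k(n_j)$ are distinct and $k(n_j)^t/n_j\le2^{-j}$. Let $Y$ be symmetric, with $|Y|=k(n_j)$ with probability $1/n_j$ for $j\ge1$, and $Y=0$ otherwise.

For $n=n_j$, with probability at least $1-e^{-1}$ some $i\le n$ has $|Y_i|=k$. In $T_n(X_i)$ this response has weight $c_{1n}\ge1/k$. Given the design, the absolute responses and all the other signs, at least one of the two equally likely signs of $Y_i$ makes $|T_n(X_i)|\ge1$. □

A *word* is a nonempty finite string $w=w_1\cdots w_p$ of symbols $0,1,\star$. A finite binary string $\sigma$ of length at least $p$ *matches* $w$ if $\sigma_i=w_i$ whenever $w_i\ne\star$.

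The idea of encoding sets by perturbing a curved surface is that of Naszódi and Taschuk (2010, Example 4). We need a quantitative version, with a margin that is only exponentially small in the length of the word.

**LEMMA 5.** *Let $d\ge3$, let $q\ge2$ be an integer, and let $\eta>0$. There is a norm $\|\cdot\|_*$, of class $C^q$ off the origin and with $\big|\|v\|_*-|v|\big|\le\eta|v|$, that has the following property. The set $U=\{|v|<2\}$ contains disjoint open sets $O_w$, one for each word, and closed $\|\cdot\|_*$-balls $S_\sigma$, one for each finite binary string, such that for every $w$ of length $p$:*

(i) *the volume of $O_w$ is at least $e^{-cp}$;*

(ii) *if $\sigma$ has length at least $p$, then $O_w\subset S_\sigma$ when $\sigma$ matches $w$, and $O_w\cap S_\sigma=\emptyset$ otherwise.*

PROOF. Let $a_w\in(0,1)$ be the terminating decimal fraction obtained by writing the digits $2,4,6$ for the symbols $0,1,\star$ of $w$. If $w$ has length $p$ and $w'\ne w$, the two expansions first differ at a place $i\le p+1$. Hence

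$$|a_w-a_{w'}|\ge(2-\tfrac69)10^{-i}\ge10^{-p-1}. \tag{3.7}$$

Put $\alpha_w=(1+a_w^2)^{1/2}$ and $y_\sigma=\sum_i\sigma_i10^{-i}$. Fix a $C^\infty$ function $\psi$ equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. For $w$ of length $p$ let

$$g_w(y)=\sum_{\sigma\in\{0,1\}^p}\pm\psi\big(4\cdot10^p(y-y_\sigma)\big),$$

with the minus sign exactly when $\sigma$ matches $w$. The summands have disjoint supports, and digits after the $p$th change $y_\sigma$ by at most $10^{-p}/9$. So for every $\sigma$ of length at least $p$, $g_w(y_\sigma)$ is $-1$ if $\sigma$ matches $w$, and $+1$ otherwise.

For small $\epsilon>0$, with $p$ denoting the length of $w$, define

$$\phi(z_2,\dots,z_d)=\epsilon\sum_w10^{-(q+1)p}\,\psi\big(10^{p+1}(z_2-a_w)\big)\,g_w(z_3/\alpha_w)\prod_{j=4}^d\psi(z_j).$$

The derivatives of order at most $q$ of the term indexed by $w$ are bounded by $c10^{-p}$, and there are $3^p$ words of length $p$. Thus $\phi$ is of class $C^q$, with $C^q$ norm at most $c\epsilon$. It vanishes outside $[-1,1]^{d-1}$. Put

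$$Q(v)=|v|^2+v_1^2\,\phi(v_2/v_1,\dots,v_d/v_1),$$

the last term being 0 when $v_1=0$. That term is even and homogeneous of degree 2, and vanishes unless $|v_1|=\max_j|v_j|$. It is therefore $C^q$ off the origin, with Hessian bounded by $c\epsilon$.

For small $\epsilon$, then, $Q$ is positive off the origin and convex on every line that misses the origin. By continuity it is convex. So $\|v\|_*=Q(v)^{1/2}$ is the norm whose unit ball is the symmetric convex body $\{Q\le1\}$. It has the stated smoothness, and the stated closeness to $|v|$ if $\epsilon$ is small.

Now let

$$x_w=\alpha_w^{-1}(1,a_w,0,\dots,0),\qquad z_\sigma=(0,0,-y_\sigma,0,\dots,0),\qquad r_\sigma=(1+y_\sigma^2)^{1/2}.$$

By (3.7), only the term indexed by $w$ contributes to $\phi$ when $z_2=a_w$. Therefore

$$\|x_w-z_\sigma\|_*^2=r_\sigma^2+\epsilon10^{-(q+1)p}\alpha_w^{-2}g_w(y_\sigma).$$

Let $\sigma$ have length at least $p$. Since $\alpha_w^2\le2$ and $\|x_w-z_\sigma\|_*+r_\sigma\le4$, the difference $\|x_w-z_\sigma\|_*-r_\sigma$ has the sign of $g_w(y_\sigma)$ and absolute value at least $\delta_p=\epsilon10^{-(q+1)p}/8$.

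In the norm $\|\cdot\|_*$, let $O_w$ be the open ball with center $x_w$ and radius $\delta_p$, and let $S_\sigma$ be the closed ball with center $z_\sigma$ and radius $r_\sigma$. Then (i) and (ii) hold. For small $\epsilon$ all these sets lie in $U$. The $O_w$ are then also disjoint, by $|a_w-a_{w'}|\le c|x_w-x_{w'}|$ and (3.7) applied to the shorter word. □

For $0\le s\le t-1$, put $\Psi(k)=k^{1+s}$ if $s<t-1$, and $\Psi(k)=k^t/(\log\log k)^{t-1}$ if $s=t-1$.

**LEMMA 6.** *Let $t>1$, $0\le s\le t-1$ and $\Lambda\ge1$. For every large $k$ there are positive integers $l_1,\dots,l_G$ such that, with $p_g=l_1+\dots+l_g$ and $c$ independent of $k$,*

$$G\le k/\Lambda,\qquad\sum_g2^{l_g}\ge\Lambda k,\qquad\sum_g2^{tl_g}p_g^s\le c\Psi(k).$$

PROOF. If $s<t-1$, take $G=\lfloor k/\Lambda\rfloor$ and let every $l_g$ equal one fixed integer $l$ with $2^l\ge2\Lambda^2$.

If $s=t-1$, let $L$ be the least positive integer with $4^L\log L\ge\Lambda k$, and put $H=4^L$. Then $H\log L\le ck$ and $\log L\sim\log\log k$. For $l=L,L-1,\dots,1$, in this order, repeat the value $l$ exactly

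$$m_l=\lceil H2^{-l}/l\rceil\le2H2^{-l}/l$$

times. Then $G\le2H=o(k)$, and $\sum_g2^{l_g}\ge H\sum_{l\le L}1/l\ge\Lambda k$. If $l_g=l$, then $p_g\le\sum_{j\ge l}jm_j\le4H2^{-l}$. Consequently

$$\sum_g2^{tl_g}p_g^{t-1}\le(4H)^{t-1}\sum_lm_l2^l\le cH^t\log L\le c\Psi(k).\qquad\square$$

PROOF OF THEOREM 1. Suppose (a) holds, with any $d\ge1$. Then $s>0$, because $k/n\to0$. Let $N$ be the least power of 2 with $N\ge n$, so that $\kappa_N\le c\kappa_n\le ck$. By Lemmas 2 and 3, w.p.1 the second term on the right of (3.1) is $o((k+\kappa_N)/k)=o(1)$, uniformly on $B$. With Lemma 1 this proves (b). Clearly (b) implies (c).

Suppose now that (a) fails. If $s>t-1$, Lemma 4 shows that (c) fails. So let $s\le t-1$. Since $\Psi(x)/x$ is eventually nondecreasing and $\Psi(\kappa_n)\le cn$, we have $\liminf\Psi(k)/n=0$. Apply Lemma 6 with $\Lambda=\max(2K,8e^4)$. We can choose increasing $n_j\ge2^{(j+3)d}$, $j\ge1$, such that the integers belonging to $k=k(n_j)$ satisfy

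$$\sum_g2^{tl_g}p_g^s\le2^{-j-3}n_j. \tag{3.8}$$

Let $\pi_j(v)=2^{-j}(e_1+v/8)$, where $e_1=(1,0,\dots,0)$. The sets $U_j=\pi_j(U)$ are disjoint and lie in $[-1,1]^d$. We construct the law of $(X,Y)$ as a mixture, whose stage $j$ is carried by $U_j$.

*The distribution.* Fix $j$, and write $n=n_j$ and $\nu_g=\lceil tl_g\rceil$. Divide the positions of a string into $G$ consecutive blocks, block $g$ having length $1+\nu_g$. *Group $g$* consists of the $2^{\nu_g}$ words that have $\star$ throughout the first $g-1$ blocks, then a 1, and then $\nu_g$ binary digits. These words have length at most $(t+2)p_g$.

To each word $w$ of group $g$ assign a component of mass $1/n$. Under it, $X$ is uniform on the *cell* $\pi_j(O_w)$ and

$$Y=2^{l_g}(\zeta-2^{-\nu_g}),$$

where $\zeta$ is an independent Bernoulli variable with mean $2^{-\nu_g}$. Add a *background* component of mass $n^{-2}$, under which $X$ is uniform on $U_j$ and $Y=0$.

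By (3.8), stage $j$ has mass at most $2^{-j-1}$. Spread the mass left over from all the stages uniformly on $[-1,1]^d\setminus\bigcup_jU_j$, with $Y=0$.

The resulting law has $B=[-1,1]^d$, $R\equiv0$, $Y\ge-1$ and $E(|Y|^t|X)\le2$. The map $\pi_j$ multiplies volumes by $2^{-(j+3)d}\ge1/n_j$. Hence $f$ is bounded off the cells, and by Lemma 5(i), $f\le e^{cp_g}$ on the cells of group $g$, with $c$ independent of $j$. By (3.8),

$$E(1+\log^+f(X))^s\le c+c\sum_jn_j^{-1}\sum_g2^{\nu_g}p_g^s<\infty .$$

So Assumptions 1 and 2 hold.

*The sample.* Take a sample of size $n=n_j$. Call an observation *large* if it comes from a cell component of stage $j$ and has $\zeta=1$. Call a group *successful* if one of its cells contains exactly one observation, and that observation is large.

A given observation is a large one from group $g$ with probability $1/n$, and each cell has probability at most $2/n$. The group succeeds if it has exactly one large observation and no other observation falls in the same cell. This has probability at least $(1-3/n)^{n-1}\ge e^{-4}$.

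Let $V$ be the sum of $2^{l_g}$ over the successful groups, and $V_0$ the sum over all groups. Since $V\le V_0$ and $EV\ge e^{-4}V_0$, we have $P(V\ge e^{-4}V_0/2)\ge e^{-4}/2$. Also $V_0\ge8e^4k$. Thus, with probability at least $e^{-4}/2-1/n$, we have $V\ge4k$ and no observation comes from the background of stage $j$. Assume this event occurs.

*The choice of $x$.* In each successful group select a cell that makes it successful. Form a binary string $\sigma$ as follows. If group $g$ is successful, copy block $g$ from the word of its selected cell. Otherwise fill block $g$ with zeros. Among the words of stage $j$, $\sigma$ matches exactly the selected ones.

By Lemma 5(ii), the ball $\pi_j(S_\sigma)\subset U_j$ contains one large observation from each successful group and no other observation. These observations are therefore the first neighbors of its center $x\in B$, and there are at most $G\le k/(2K)$ of them.

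For $i\le k/(2K)$, Condition 1 gives $1\le iK/k+kc_{in}$, so $c_{in}\ge1/(2k)$. Every observation has $Y+1\ge0$, and a large one from group $g$ has $Y+1\ge2^{l_g}$. Therefore

$$T_n(x)+1=\sum_ic_{in}(Y^x_{in}+1)\ge V/(2k)\ge2 .$$

Hence $\limsup P(\|T_n-R\|_B\ge1)\ge e^{-4}/2$, and (c) fails. □

PROOF OF THEOREM 2. (a) A class that shatters no set of more than $v$ points cuts at most $(N+1)^v$ subsets out of $N$ points (Vapnik and Chervonenkis (1971), Sauer (1972)). Because ties are broken by index, a neighbor set with center $x$ and radius $r$ has the form

$$\{i\le n:\operatorname{dist}(X_i,x)<r\}\cup\{i\le n':\operatorname{dist}(X_i,x)\le r\},\qquad n'\le n .$$

On a finite set, an open ball is empty or agrees with a smaller closed ball. So the number of members of $\mathcal A_N$ with radius at most $r_0$ is bounded by a power of $N$. Lemma 2 applies to this family with $h\equiv1$ and $s=t$, for which $\kappa_N=N^{1/t}$. By Lemma 1, w.p.1 all the sets in (3.1) eventually have radius at most $r_0$. The conclusion follows as in Theorem 1.

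(b) We localize the classical shattering argument. For every $j$, some set of $j$ points is shattered by closed balls of radius at most $1/j$, and so has diameter at most $2/j$. By compactness, or by translation in the case of a norm, we may suppose that a subsequence of these sets shrinks to a point $x_0$. Delete $x_0$ from each set. It follows that every neighborhood of $x_0$ contains arbitrarily large finite sets $F\not\ni x_0$, each nonempty subset of which is cut out by a closed ball lying in that neighborhood.

Put $n_0=1$ and choose increasing $n_j$ with $4k(n_j)/n_j\le2^{-j}n_{j-1}^{-2}$. Fix a point $x_1\ne x_0$. At stage $j\ge1$ write $n=n_j$. Take a neighborhood of $x_0$, of radius at most $1/j$, that excludes $x_1$ and the finitely many points given mass at earlier stages. In it choose a set $F_j$ as above with at least $n^3$ points, and one ball for each nonempty subset of $F_j$.

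Spread mass $3k/n$ uniformly on $F_j$. Spread mass $n^{-2}$ uniformly on the centers of these balls other than $x_0$; such centers exist, because the balls are not nested. After all the stages, give any remaining mass to $x_1$. Let $Y$ be a fair random sign independent of $X$. Then $R\equiv0$, and $B$ is compact and contains $x_0$ and all the centers.

The stages after $j$ have total mass at most $n_j^{-2}$. Hence, for a sample of size $n_j$, the following hold together with probability tending to 1. No observation comes from a later stage or from the mass on the centers of stage $j$. The observations in $F_j$ occupy distinct points. At least $k$ of them have $Y=1$, since their number is binomial with mean $3k/2\to\infty$.

On this event, the ball that cuts out the points of $F_j$ observed with $Y=1$ contains at least $k$ observations, all with $Y=1$. At its center, $T_n=1$. □

PROOF OF COROLLARY 2. At most $N^3$ members of $\mathcal A_N$ are centered at one of $X_1,\dots,X_N$. Apply Lemma 2 to them with $h\equiv1$ and $s=t$. Together with (3.1) and Lemma 1, this gives $\max_{i\le n}|T_n(X_i)-R(X_i)|\to0$ w.p.1. Lemma 1 also gives $\sup_{x\in B}|R(X^x_{1n})-R(x)|\to0$ w.p.1, and the result follows. □

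PROOF OF THEOREM 3. We hide the mean in rare large values, as in Bahadur and Savage (1956), and then diagonalize. Put $R_j(x)=\min(1,j|x|)$ for $j\ge0$. Given numbers $1=M_1<M_2<\cdots$, let

$$P(Y=M_i\mid X)=\frac{R_i(X)-R_{i-1}(X)}{M_i},\qquad i\ge1,$$

and let $Y=0$ otherwise. Put $Y^{(j)}=Y1[Y\le M_j]$.

The continuous regression function of $Y$ is identically 1. That of $Y^{(j)}$ is $R_j$, which vanishes at 0. All these responses are nonnegative with conditional mean at most 1, so Assumption 1 holds with $t=1$. The law of $(X,Y^{(j)})$ depends only on $M_1,\dots,M_j$.

Suppose that $\hat\theta_n$ converges in probability to $R(0)$ throughout the class. Having chosen $M_1,\dots,M_j$, choose $n_j\ge j$ so that $P(\hat\theta_{n_j}<1/2)\ge3/4$ under the law of $(X,Y^{(j)})$. Then set $M_{j+1}=M_j+4n_j$.

Now $P(Y\ne Y^{(j)})\le1/M_{j+1}$, so the coupled samples of size $n_j$ differ with probability at most $1/4$. Under the law of $(X,Y)$, therefore, $P(\hat\theta_{n_j}<1/2)\ge1/2$ for every $j$. Since $R(0)=1$ for this law, we have a contradiction. □
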